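# Joint Multi-Step Predictive Inference for Time Series: Minimax Conditional Coverage at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the next $S$ values of a time series can be covered jointly, conditionally on the past, from one record of length $T$. The prediction residuals form a Markov chain of order $w$ whose transition law is $\beta$-Hölder in total variation. No mixing or ergodicity is assumed. The minimax error in conditional coverage is of order

$$T^{-\beta/(2\beta+w)}+\sqrt{S/T}.$$

A whole trajectory is therefore no harder to cover than one value, up to horizon $T^{w/(2\beta+w)}$. Our main theorem attains this rate, up to logarithms, for the conditional probabilities of all $S$-step bands simultaneously. All $2S$ endpoints can then be optimized on the data, and the resulting band matches the narrowest oracle band, for horizons almost as long as the record.

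## 1 Introduction

Many decisions depend on a whole future trajectory. A grid operator who commits capacity for the next day needs a band that contains the load at every hour. The band should be reliable given today's conditions, and it should be narrow.

Sequential predictive conformal inference (SPCI; Xu and Xie, 2023) addresses the one-step problem by estimating quantiles of the next residual from the last $w$ residuals. Its multi-step version builds one interval for each lead time, using residuals recorded at every $S$-th forecast origin. Xu and Xie leave the joint distribution of future residuals as an open direction.

The joint problem appears much harder. A record of length $T$ contains only $T/S$ disjoint paths of length $S$, and the usual nonparametric rate for that sample size is $(S/T)^{\beta/(2\beta+w)}$. A band has $2S$ endpoints, which exceeds the number of disjoint paths once $S>\sqrt T$. Chaining a fitted one-step model avoids this shortage, but introduces a smoothing error at every step.

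We show that these losses can be avoided. Write

$$r=T^{-\beta/(2\beta+w)}+\sqrt{S/T}.\tag{1}$$

Our contributions are as follows.

- For any prescribed score of the future path, a simple variant of SPCI has conditional coverage error $O_p(r)$.
- A new estimator learns the conditional probabilities of all bands, with endpoints on a grid of mesh at most $T^{-2}$, with uniform error $O_p(r\log^5T)$. It gives joint conditional coverage and oracle width together.
- No method improves on $r$. The upper bounds need no mixing. On average over forecast origins, they also need no stationarity.

### 1.1 Literature review

For one-step prediction, Barber and Pananjady (2026) bound the marginal coverage loss of split conformal prediction under $\beta$-mixing. Zhai, Cheng and Wu (2026) control coverage and length under functional dependence. Lee, Xu and Xie (2024) obtain conditional coverage for a kernel version of SPCI under polynomial strong mixing. Han, Jana and Wu (2023) show that one-step prediction of finite Markov chains is possible without mixing.

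Joint conformal regions are usually calibrated on many exchangeable trajectories (Stankevičiūtė et al., 2021; Sun and Yu, 2024). For a single series, Wolf and Wunderli (2015) construct bootstrap regions at a fixed horizon.

The closest work is He and Yang (2026). They derive minimax rates for calibrating a prescribed multi-step score whose span may grow. Their classes of processes are defined by the regularity of that score's conditional law. We place the regularity on the one-step transition, so the two sets of rates concern different classes. Our main theorem also does not fix a score. To our knowledge, neither the additive rate (1) nor its uniformity over bands was known.

### 1.2 Connection with related works

We borrow three ideas from reinforcement learning. They are the duality between value functions and weights (Uehara, Huang and Jiang, 2020), the representation of values by future observations with past observations as instruments (Uehara et al., 2023), and the telescoping of variances along a horizon (Azar, Munos and Kappen, 2013). Lemma 1 is a variant of Nummelin's (1978) splitting, and the expansion in Lemma 5 is of Mori–Zwanzig type (Mori, 1965).

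The new step is to derive representations of both values and weights from smoothness alone. They have logarithmic dimension and negligible bias, and their total noise is of order $\sqrt{S/T}$ up to logarithms, uniformly over bands.

## 2 Problem setup

Let $\hat f$ be a fixed point predictor, with residuals $\epsilon_t=Y_t-\hat f(X_t)$ rescaled to $[0,1]$. At a forecast origin $t$ we observe the last $T\ge2$ residuals. Let $\mathcal E_t$ be the vector of the last $w$ residuals, and let $\mathcal F_t=\sigma(\epsilon_u:u\le t)$.

**Assumption 1.** The residuals form a time-homogeneous Markov chain of order $w$. For some $L>0$ and $\beta\in(0,1]$, its transition law satisfies
$$d_{\rm TV}\big(p(\cdot\mid x),p(\cdot\mid x')\big)\le L\|x-x'\|_\infty^\beta\qquad\text{for all }x,x'\in[0,1]^w.$$

A *band* is a product $B=I_1\times\dots\times I_S$ of closed subintervals of $[0,1]$. Its conditional coverage and width are
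$$\theta_B(x)=\mathbb P\big((\epsilon_{t+1},\dots,\epsilon_{t+S})\in B\mid\mathcal E_t=x\big),\qquad |B|=\sum_{j=1}^S\lambda_j|I_j|.$$
The weights $\lambda_j\ge0$ sum to one and are chosen by the user. For a band $\widehat B$ computed from the data, $\theta_{\widehat B}(\mathcal E_t)$ is its coverage given all of $\mathcal F_t$, including the training sample.

When future features are known at time $t$, a band for the residuals translates into a band for $Y$. For an autoregressive series, one can take $\hat f=0$ and impose Assumption 1 on $Y$, since a band may be centered anywhere.

Throughout, $C$ denotes a constant depending only on $(w,\beta,L)$.

## 3 Algorithms

We first reduce the problem to a first-order chain. We then give a baseline for one score, followed by the estimator for all bands.

### 3.1 Blocks and cells

Put $n=\lfloor T/w\rfloor$ and $m=\lceil S/w\rceil$. Group the residuals into consecutive blocks $Z_i\in[0,1]^w$, so that $Z_1,\dots,Z_n$ are observed and $Z_n=\mathcal E_t$. The blocks form a Markov chain. Coupling one residual at a time shows that its kernel satisfies
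$$d_{\rm TV}\big(P(x,\cdot),P(x',\cdot)\big)\le wL\|x-x'\|_\infty^\beta.\tag{2}$$

We use three dyadic partitions. Each side length is the largest power of $1/2$ not exceeding the stated value.

| Partition | Side length at most | Notation |
|---|---|---|
| Coarse | $\min\{1,(16wL)^{-1/\beta}\}$ | cells $k$, numbering $K\le C$ |
| Fine | $T^{-1/(2\beta+w)}$ | cells $c$ of side $h$, numbering $M=h^{-w}$ |
| Grid | $T^{-2}$ | a *grid band* has its endpoints on this grid |

Let $c_*$ be the fine cell containing $\mathcal E_t$. For a function $F$ of a path $(Z_0,\dots,Z_\ell)$, write
$$\widehat\Sigma[F]=\sum_{u=1}^{n-\ell}F(Z_u,\dots,Z_{u+\ell}).$$
This sum runs over all overlapping training paths.

### 3.2 Calibrating one score

Let $\rho$ be a measurable real function of the next $S$ residuals, such as a weighted maximum deviation or a cumulative sum.

**Algorithm 1.** Take $\ell=m$. Let $\hat q$ be the empirical $(1-\alpha)$-quantile of $\rho$ over the training paths that start in $c_*$, or $\infty$ if there are none. Return the region $\{\rho\le\hat q\}$.

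This is SPCI with one dyadic tree, applied to a path score without thinning by $S$.

### 3.3 Proposed algorithm for all bands

Put $J=\lceil4\log_2n\rceil$, $m'=m+2J$ and $\ell=m+3J$. Write a grid band as $\{Z_s\in B_s,\ 1\le s\le m\}$, and let $B_s=[0,1]^w$ for $s>m$. Set $D_s=\mathbf 1\{Z_s\in B_s\}$ and $D_{a:b}=\prod_{s=a}^bD_s$.

The probability of remaining in the band after stage $s$ is $V_s(Z_s)$, where
$$V_s=P(\mathbf 1_{B_{s+1}}V_{s+1}),\qquad V_s=1\ \text{ for }s\ge m,\qquad V_0=\theta_B.$$
We seek a simple function of the next $J$ blocks whose conditional mean is nearly $V_s$. For $2J\le s<m'$, define
$$G_s=\sum_{j=1}^JD_{s+1:s+j}\,g_{s,j}(Z_{s+j}),\qquad G_{m'}=1,\qquad R_s=D_{s+1}G_{s+1}-G_s.$$
Each $g_{s,j}$ is constant on coarse cells and takes values in $[-1,1]$. We test the recursion against the preceding $J$ blocks through the moments
$$\mu_{s,j,k}(g)=\widehat\Sigma\big[\mathbf 1\{Z_{s-j}\in k\}\,D_{s-j+1:s}\,R_s\big],\qquad1\le j\le J.$$
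Let $\hat n_k$ count the observed blocks in $k$. With the convention $0/0=0$, put
$$\Phi(g)=\sum_{s,k}|\mu_{s,J,k}(g)|+\sqrt{\ell n}\,\max_{s,j,k}\frac{|\mu_{s,j,k}(g)|}{\sqrt{\hat n_k}}.$$

**Algorithm 2.**

1. For a grid band $B$, let $\hat g$ minimize $\Phi$, with a fixed measurable rule for ties. This is a linear program.
2. Set
$$\hat\theta_B=\frac{\widehat\Sigma\big[\mathbf 1\{Z_0\in c_*\}D_{1:2J}\widehat G_{2J}\big]}{\widehat\Sigma\big[\mathbf 1\{Z_0\in c_*\}\big]},$$
clipped to $[0,1]$. For the full band $[0,1]^S$, set $\hat\theta_B=1$.
3. Return a narrowest grid band $\widehat B$ with $\hat\theta_{\widehat B}\ge1-\alpha$.

The fine partition is used only at the start of the path. All later stages use a partition of constant size.

## 4 Theory

We begin with stationary residuals, then remove stationarity and prove optimality. Proofs are in Appendix A.

### 4.1 One score

**Theorem 1 (Conditional coverage for a prescribed score).** Suppose the residuals are stationary and satisfy Assumption 1. Let $\alpha,\gamma\in(0,1)$ and $e=Cr/\gamma$. With probability at least $1-\gamma$, Algorithm 1 satisfies
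$$\mathbb P(\rho\le\hat q\mid\mathcal F_t)\ge1-\alpha-e,\qquad\mathbb P(\rho<\hat q\mid\mathcal F_t)\le1-\alpha+e.$$

### 4.2 All bands

**Theorem 2 (Joint law of future residuals).** Under the same assumptions, let $e=Cr(\log T)^5/\gamma$. With probability at least $1-\gamma$,
$$\max_{\text{grid bands }B}\big|\hat\theta_B-\theta_B(\mathcal E_t)\big|\le e.$$

If the transition densities are bounded, rounding a band outward changes its probability by $O(S/T^2)$. In that case the result extends to all bands, and hence to the $S$-dimensional conditional distribution function. The next statement needs no density.

**Corollary 1 (Coverage and oracle width).** On the event in Theorem 2,
$$\theta_{\widehat B}(\mathcal E_t)\ge1-\alpha-e,\qquad|\widehat B|\le\inf\big\{|B|:\theta_B(\mathcal E_t)\ge1-\alpha+e\big\}+2T^{-2}.\tag{3}$$
The infimum is over all bands.

### 4.3 Beyond stationarity

**Proposition 1.** Suppose $\epsilon_1,\epsilon_2,\dots$ satisfy Assumption 1, with any initial law. After enlarging $C$, the failure probabilities in Theorems 1 and 2, averaged over origins $t=T+1,\dots,2T$, are at most $\gamma$.

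### 4.4 Optimality

**Theorem 3 (Lower bound).** Fix $w,\beta,L$ and $\alpha\in(0,1/4]$. There is $\kappa>0$ such that, for all large $T$ and all $1\le S\le T$, some $S'\in\{1,S\}$ has the following properties.

(a) Take $\rho=\max_{j\le S'}\epsilon_{t+j}$. For every threshold rule, there is a stationary chain satisfying Assumption 1, with transition densities, on which
$$\big|\mathbb P(\rho\le\hat q\mid\mathcal F_t)-(1-\alpha)\big|\ge\kappa r$$
with probability at least $\kappa$.

(b) Take $\lambda_j=\mathbf 1\{j\le S'\}/S'$. Every band rule violates (3) with $e=\kappa r/2$, with probability at least $\kappa$, on some such chain.

Corollary 1 applies to any estimator of the band probabilities. Part (b) therefore shows that Theorem 2 is optimal up to its logarithmic factor.

Xu and Xie assume that the conditional distribution function is Lipschitz. That condition cannot replace smoothness in total variation at long horizons.

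**Proposition 2.** Let $w=1$ and $a\in(0,1)$. There are $L,\kappa>0$ such that the following holds for large $T$ and $T^a\le S\le T$. Every estimator misestimates the conditional probability of some grid band by at least $\kappa$, with probability at least $\kappa$, on some stationary Markov chain satisfying
$$\sup_z|F(z\mid x)-F(z\mid x')|\le L|x-x'|.$$

### 4.5 Implications of results

*Cost of the horizon.* The one-step rate persists until $S\asymp T^{w/(2\beta+w)}$. Beyond that point the rate is $\sqrt{S/T}$, whatever the dimension. Conditional coverage is attainable uniformly over chains and prescribed scores exactly when $S=o(T)$.

*No mixing.* Assumption 1 allows regimes that switch arbitrarily rarely, or never. Smoothness nevertheless forces the long-range dependence to pass through boundedly many coarse cells. This is why the horizon multiplies $K$ rather than $M$ in the variance.

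*Choice of band.* Theorem 2 is uniform, so any search over grid bands that respects $\hat\theta_B\ge1-\alpha$ keeps the coverage guarantee. Only the width guarantee requires exact minimization.

*Several series.* The upper bounds use only (2). They extend to $p$-variate residuals and box-valued bands, with $pw$ in place of $w$ in (1).

## 5 Conclusions

For smooth Markov residuals, the statistical costs of conditioning and of looking ahead are additive. This remains true, up to logarithms, when the entire shape of the band is learned.

The results have limits. They assume the Markov property and known $(w,\beta,L)$, and the constants grow quickly with $w$. Each $\hat\theta_B$ is computable in polynomial time, but we do not give a polynomial-time search for the narrowest band. We have not tested the methods empirically, and we do not know whether the logarithms in Theorem 2 are necessary.

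## Appendix A. Proof

For the upper bounds, we may assume that $T$ is large and $\ell\le n/2$. Otherwise, enlarging $C$ makes the claims trivial. For both algorithms, $\sqrt{(\ell+M)/n}\le Cr$. Put $\delta=wLh^\beta\le Cr$.

In A.1–A.4, $(Z_i)_{i\in\mathbb Z}$ is any stationary chain satisfying (2), with marginal law $\pi$. Null cells are discarded, and statements about functions hold $\pi$-almost everywhere.

We run each algorithm at every origin $i\in\{n+1,\dots,2n\}$, on the data $Z_{i-n+1},\dots,Z_i$. Thus $\widehat\Sigma$ sums over the shifts $u\in\{i-n+1,\dots,i-\ell\}$. The error has the same law at each origin. Let $c_i$ be the fine cell containing $Z_i$, and let $N_i$ count the training paths that start in $c_i$.

For a coarse cell $k$, let $\nu_k=\pi(k)^{-1}\int_kP(x,\cdot)\,\pi(dx)$. For $x\in k$, define the measures
$$Q(x,\cdot)=|P(x,\cdot)-\nu_k|,\qquad Q_+(x,\cdot)=(P(x,\cdot)-\nu_k)^+.$$
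By (2), both have mass at most $1/8$. Also, $Q_+\le P$.

### A.1 Visits to fine cells

**Lemma 1.**

(a) If $n_c$ counts the visits to $c$ in $\ell$ consecutive times, then $\sum_c(\mathbb En_c^2)^{1/2}\le2\sqrt{\ell(K\ell+M)}$.

(b) There are numbers $\tau_c>0$ and functions $b_c\ge0$ such that
$$\mathbb P(Z_0\in c\mid Z_J)\le\tau_c+b_c(Z_J),\qquad\sum_c\tau_c\le JK,\qquad\int b_c\,d\pi\le2^{-J}\pi(c).$$

*Proof.* Let $\pi_c$ be the restriction of $\pi$ to $c$. Iterating $P(x,\cdot)\le\nu_k+Q_+(x,\cdot)$ gives
$$\pi_cP^j\le\sum_{i<j}\sum_k(\pi_cQ_+^i)(k)\,\nu_kP^{j-1-i}+\pi_cQ_+^j.\tag{4}$$
The mass of $\pi_cQ_+^i$ is at most $2^{-i}\pi(c)$. Evaluate (4) on $c$, divide by $\pi(c)$, and sum over $c$:
$$\sum_c\mathbb P(Z_j\in c\mid Z_0\in c)\le2K+2^{-j}M.$$
Since $\mathbb En_c^2\le2\ell\sum_{j<\ell}\mathbb P(Z_0\in c,Z_j\in c)$, we get $\sum_c\mathbb En_c^2/\pi(c)\le4\ell(K\ell+M)$. Cauchy–Schwarz proves (a).

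For (b), use $\nu_kP^i\le\pi/\pi(k)$ in (4) with $j=J$. Take $\tau_c=\sum_{i<J}\sum_k(\pi_cP^i)(k)/\pi(k)$, and let $b_c$ be the density of $\pi_cQ_+^J$ with respect to $\pi$. ∎

The next lemma handles the dependence between the current state and the training sample.

**Lemma 2.** For any random variables $A_c\ge0$ and any $\eta\in(0,1]$,
$$\frac1n\sum_{i=n+1}^{2n}\mathbb P(N_i\le A_{c_i}/\eta)\le\frac1{n\eta}\sum_c\mathbb EA_c+C\sqrt{\frac{\ell+M}n}.$$

*Proof.* Fix $c$ and consider the origins with $c_i=c$ and $N_i\le A_c/\eta$. Let $i^*$ be the last one. Those in $(n,i^*-\ell]$ are training starts for $i^*$, so there are at most $A_c/\eta$ of them. The rest lie within $\ell$ consecutive times.

Divide $(n,2n]$ into at most $2n/\ell$ stretches of length $\ell$. The remaining origins number at most twice the largest count of visits to $c$ in a stretch. That largest count has expectation at most $(2n\,\mathbb En_c^2/\ell)^{1/2}$. Sum over $c$ and apply Lemma 1(a). ∎

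### A.2 Proof of Theorem 1

Fix $\eta\in(0,1]$ and a point $x_c$ in each fine cell. Moving the starting point within a fine cell changes the law of the future by at most $\delta$ in total variation.

Let $z_c^\pm$ be quantiles of $\rho$ given $Z_0=x_c$, at levels $1-\alpha\pm(\delta+\eta)$. If a level is outside $(0,1)$, the corresponding inequality is trivial and we omit it. Put $E_c^-=\{\rho<z_c^-\}$ and $E_c^+=\{\rho\le z_c^+\}$. Let $A_c$ be the maximum, over origins and signs, of
$$\Big|\widehat\Sigma\big[\mathbf 1_c(Z_0)\big(\mathbf 1_{E_c^\pm}-\mathbb P(E_c^\pm\mid Z_0)\big)\big]\Big|.$$
Suppose $c_i=c$ and $N_i>A_c/\eta$. Among the training paths from $c$, the fraction in $E_c^-$ is below $1-\alpha$, and the fraction in $E_c^+$ is above it. Hence $z_c^-\le\hat q\le z_c^+$, and both conclusions hold with $e=2\delta+\eta$.

To bound $A_c$, divide $[1,2n]$ into stretches of length $\ell=m$. The sum over a stretch, or over part of it, is bounded by the number of visits to $c$ in that stretch. A full stretch sum has conditional mean zero given the chain up to its first index. It is determined by the end of the following stretch.

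The even stretches and the odd stretches therefore each form a martingale. Doob's inequality gives $\mathbb EA_c\le C(n\,\mathbb En_c^2/\ell)^{1/2}$. By Lemmas 1(a) and 2, the failure probability is at most $Cr/\eta$. Take $\eta=Cr/\gamma$. If this exceeds one, the theorem is trivial. ∎

### A.3 Lemmas for Theorem 2

Write $\|\cdot\|$ for the $L^2$ norm. Let $\Gamma$ be conditional expectation under $\pi$ given the coarse cell. Let $P^*$ be the adjoint of $P$, which is the kernel of the reversed chain.

**Lemma 3.** The operators $(I-\Gamma)P$ and $P^*(I-\Gamma)$ have norm at most $1/2$ on $L^2(\pi)$. The first also has norm at most $1/2$ on $L^\infty(\pi)$. Moreover, for all $q,f\in L^2(\pi)$,
$$\|(I-\Gamma)q\|\le2\|q(Z_0)-f(Z_1)\|.\tag{5}$$

*Proof.* Let $a$ be constant on coarse cells. For $x\in k$,
$$(I-\Gamma)Pf(x)=\int(f-a(k))\,d(P(x,\cdot)-\nu_k).$$
Taking $a=0$ gives the $L^\infty$ bound. By Cauchy–Schwarz, the square of this integral is at most $\frac18\int(f-a(k))^2\,d(P(x,\cdot)+\nu_k)$. Integrating in $x$ yields
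$$\|(I-\Gamma)Pf\|\le\tfrac12\|f(Z_1)-a(Z_0)\|.$$
Taking $a=0$, and then adjoints, gives the $L^2$ bounds.

Taking $a=\Gamma Pf$ and using the triangle inequality gives $\|(I-\Gamma)Pf\|\le\|f(Z_1)-Pf(Z_0)\|$. Both $\|f(Z_1)-Pf(Z_0)\|$ and $\|q-Pf\|$ are at most $\|q(Z_0)-f(Z_1)\|$. This proves (5). ∎

A *grid box* is a product of intervals, of any type, with endpoints on the grid. All cells are grid boxes. A *forward cylinder at stage $s$* is a product $\prod_{j=0}^{3J}\mathbf 1\{Z_{s+j}\in E_j\}$, where each $E_j$ is a difference of two grid boxes. A *backward cylinder* uses $Z_{s-j}$ instead.

**Lemma 4.** There are $\Lambda\le CJ^{3/2}$ and an event $\mathcal G$ of probability at least $1-1/n$ with the following property. For every origin, every $0\le s\le\ell$, and all cylinders $\phi,\psi$ at $s$ of opposite directions,
$$\big|\widehat\Sigma[\phi(\psi-\bar\psi)]\big|\le\Lambda\big(\widehat\Sigma[\phi(\psi+\bar\psi)]\big)^{1/2},\qquad\bar\psi=\mathbb E[\psi\mid Z_s].\tag{6}$$

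*Proof.* Split the sum into residue classes modulo $3J$. Within a class, the terms $\xi=\phi(\psi-\bar\psi)$ are martingale differences. The martingale runs forward in time if $\psi$ is forward, and backward otherwise. We have $|\xi|\le1$, and the conditional variance is at most $\phi\bar\psi$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb P\Big(\zeta\sum\xi-\zeta^2\sum\phi\bar\psi>x\Big)\le e^{-x}\qquad(|\zeta|\le1).$$
Take a union bound over cylinders, summation ranges, classes, and $\zeta=\pm2^{-j}$ with $0\le j\le J$. There are at most $e^{CJ^2}$ choices, so $x=CJ^2$ suffices.

Let $N=\sum\phi(\psi+\bar\psi)\le2n$ within a class. If $N\le x$, then $|\sum\xi|\le N\le\sqrt{xN}$. Otherwise, choose $|\zeta|$ between $\frac12\sqrt{x/N}$ and $\sqrt{x/N}$ to get $|\sum\xi|\le3\sqrt{xN}$. Cauchy–Schwarz over the classes proves (6). ∎

**Envelopes.** Without mixing, empirical frequencies need not approximate $\pi$. We therefore bound the right side of (6) using a small family $\mathcal A$ of events that does not depend on the band. It consists of
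$$\{Z_0\in k\},\qquad\{Z_0\in k,Z_1\in k'\},\qquad A_{k,j}\quad(0\le j\le J).$$
Here $A_{k,j}$ is the union of all events $\{Z_0\in k,Z_1\in E\}$ of probability at most $2^{-j}$, where $E$ is an axis-parallel half-space with boundary on the grid.

These half-spaces form $2w$ finite nested families, so $\mathbb P(A_{k,j})\le2w2^{-j}$. The complement of $B_s$ is a union of such half-spaces. Consequently, if $p=\mathbb P(Z_0\in k,Z_1\notin B_s)$, then for some $j$,
$$\{Z_0\in k,Z_1\notin B_s\}\subset A_{k,j},\qquad\mathbb P(A_{k,j})\le2w\max(2p,2^{-J}).\tag{7}$$
The family has $|\mathcal A|\le CJ$ members.

For an event $A$ about $(Z_0,Z_1)$, let $A^{(i)}$ be its shift by $i$, and put
$$\mathcal N(A)=\sum_{i=1}^{2n}\sum_{|j|\le3J}\Big(\mathbf 1_{A^{(i+j)}}+\mathbb P(A^{(i+j)}\mid Z_i)\Big).$$
Then $\mathbb E\mathcal N(A)\le CnJ\,\mathbb P(A)$. Omitting null events, define
$$\Xi=J\Lambda\sqrt n+\Lambda\Big(\sum_{A\in\mathcal A}\frac{\mathcal N(A)}{\mathbb P(A)}\Big)^{1/2},\qquad\text{so that}\quad\|\Xi\|\le CJ^{5/2}\sqrt n.$$

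Suppose $F=\sum_\iota a_\iota\psi_\iota$, where the $\psi_\iota$ are cylinders at $s$ of one direction. Suppose each $\psi_\iota$ is bounded by the indicator of $A_\iota^{(s+j)}$, for some $A_\iota\in\mathcal A$ and $|j|\le3J$. Let $\operatorname{cost}(F)$ be the infimum of $\sum_\iota|a_\iota|\sqrt{\mathbb P(A_\iota)}$ over such representations. On $\mathcal G$, every cylinder $\phi$ at $s$ of the opposite direction satisfies
$$\big|\widehat\Sigma[\phi\,(F-\mathbb E[F\mid Z_s])]\big|\le\Xi\operatorname{cost}(F).\tag{8}$$

**Lemma 5.** Fix a grid band.

(a) There are deterministic admissible coefficients $g^*$ such that
$$|V_s(Z_s)-\mathbb E[G_s^*\mid Z_s]|\le2^{-J},\qquad\sum_s\operatorname{cost}(R_s^*)\le C\sqrt\ell.$$
Here $R_s^*$ is represented by forward cylinders at $s$.

(b) Let $q_J$ take values in $[0,1]$, and set $q_{s+1}=\mathbf 1_{B_{s+1}}P^*q_s$. For $2J\le s\le m'$, there are variables
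$$H_s=\sum_{j=1}^Ja_{s,j}(Z_{s-j})\,D_{s-j+1:s},$$
with deterministic $a_{s,j}$ constant on coarse cells, such that $|q_s(Z_s)-\mathbb E[H_s\mid Z_s]|\le\omega(Z_s)$. The function $\omega$ depends on neither the band nor $q_J$, and $\int\omega\,d\pi\le2^{-J}$. With $U_s=H_sD_{s+1}-H_{s+1}$, represented by backward cylinders at $s+1$,
$$0\le a_{s,J}\le1,\qquad\operatorname{cost}(H_{2J})\le C,\qquad\sum_s\sum_{j<J}\|a_{s,j}\|+\sum_s\operatorname{cost}(U_s)\le C\sqrt\ell.$$

*Proof.* **Step 1: increments.** Let $v_t$ denote either $V_t$ or $q_t$, and put
$$y_t=\|v_t(Z_t)-v_{t+1}(Z_{t+1})\|+\|(1-D_{t+1})v_t(Z_t)\|.$$
Orthogonality gives
$$\|V_{t+1}\|^2-\|V_t\|^2=\|D_{t+1}V_{t+1}(Z_{t+1})-V_t(Z_t)\|^2+\|(1-D_{t+1})V_{t+1}(Z_{t+1})\|^2,$$
$$\|q_t\|^2-\|q_{t+1}\|^2=\|q_t(Z_t)-q_{t+1}(Z_{t+1})\|^2.$$
Both $D_{t+1}V_{t+1}(Z_{t+1})$ and $q_{t+1}(Z_{t+1})$ vanish when $D_{t+1}=0$. So in each case $y_t^2$ is at most nine times the left side. The left sides telescope to at most one. Over the $O(\ell)$ stages used below, Cauchy–Schwarz and (5) give
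$$\sum_ty_t\le C\sqrt\ell,\qquad\|(I-\Gamma)v_t\|\le2y_t.\tag{9}$$

**Step 2: values.** For fixed $s$, start from $f_J=V_{s+J}$ and define
$$g^*_{s,j}=\Gamma f_j,\qquad f_{j-1}=P\big(\mathbf 1_{B_{s+j}}(I-\Gamma)f_j\big)\qquad(j=J,\dots,1).$$
By the Markov property,
$$\mathbb E\big[D_{s+1:s+j}(f_j-g^*_{s,j})(Z_{s+j})\mid Z_s\big]=\mathbb E\big[D_{s+1:s+j-1}f_{j-1}(Z_{s+j-1})\mid Z_s\big].$$
Summing over $j$ yields $V_s(Z_s)=\mathbb E[G_s^*\mid Z_s]+f_0(Z_s)$.

By Lemma 3, $\|(I-\Gamma)f_J\|_\infty\le1/2$. Both the $L^2$ and $L^\infty$ norms of $(I-\Gamma)f_j$ shrink by a factor of at least two whenever $j$ decreases by one. Thus
$$|g^*_{s,j}|\le1,\qquad|f_0|\le2^{-J},\qquad\sum_{j<J}\|g^*_{s,j}\|\le4y_{s+J}.$$
At $s=m'$ this construction gives $G_s^*=1$, as required.

**Step 3: weights.** For fixed $s$, start from $f_J=q_{s-J}$ and define
$$a_{s,j}=\Gamma f_j,\qquad f_{j-1}=\mathbf 1_{B_{s-j+1}}P^*(I-\Gamma)f_j.$$
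The same telescoping for the reversed chain gives $q_s(Z_s)=\mathbb E[H_s\mid Z_s]+f_0(Z_s)$. Lemma 3 gives $\|f_{j-1}\|\le\frac12\|(I-\Gamma)f_j\|$, so $\sum_{j<J}\|a_{s,j}\|\le2y_{s-J}$.

The function $P^*(I-\Gamma)f$ is the $\pi$-density of $\sum_k\int_kf(x)(P(x,\cdot)-\nu_k)\,\pi(dx)$. Hence $|f_{j-1}|\pi\le(|f_j|\pi)Q$. Since $\pi Q\le2\pi$, we can take $\omega=d(\pi Q^J)/d\pi$.

**Step 4: costs.** Let $a$ be constant on coarse cells. A term $a(Z_t)$ times a product of $D$'s has cost at most
$$\sum_k|a(k)|\sqrt{\pi(k)}\le\sqrt K\|a\|.$$
This bounds $\operatorname{cost}(H_{2J})$. By (9), it also bounds the total cost of all terms with $j<J$ in $R_s^*$ and $U_s$.

It remains to combine the two terms with $j=J$. Put
$$F_t=\Gamma v_t(Z_t)-\Gamma v_{t+1}(Z_{t+1}),\qquad F_t'=(1-D_{t+1})\Gamma v_t(Z_t).$$
In $R_s^*$, with $v=V$ and $t=s+J$, the two terms sum to $-D_{s+1:t+1}F_t-D_{s+1:t}F_t'$. In $U_s$, with $v=q$ and $t=s-J$, they sum to $D_{t+2:s+1}(F_t-F_t')$.

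Expanding over pairs of coarse cells, the part containing $F_t$ costs at most $K\|F_t\|\le C(y_t+y_{t+1})$. By (7), the part containing $F_t'$ costs at most $C(\|F_t'\|+2^{-J/2})\le C(y_t+n^{-2})$. Sum these bounds using (9). ∎

### A.4 Proof of Theorem 2

Work on $\mathcal G$. Fix an origin $i$ and a grid band, and let $c=c_i$. The following variables depend on the origin only through $c$, and do not depend on the band:
$$\Theta=1+\Big(\frac1n\sum_{u=1}^{2n}\sum_k\frac{\mathbf 1_k(Z_u)}{\pi(k)}\Big)^{1/2},\qquad\Omega=\sum_{u=1}^{2n}(\omega+P^*\omega)(Z_u),\qquad\Omega_c=\sum_{u=1}^{2n}(P^*)^Jb_c(Z_u).$$
They satisfy $\|\Theta\|\le C$, $\mathbb E\Omega\le4n^{-3}$ and $\sum_c\mathbb E\Omega_c\le2n^{-3}$.

**Step 1: the objective is small.** Lemma 5(a) gives $|\mathbb E[R_s^*\mid Z_s]|\le2^{1-J}$. By (8),
$$|\mu_{s,j,k}(g^*)|\le\Xi\operatorname{cost}(R_s^*)+2^{1-J}n.$$
Also, $R_s^*$ is a combination of at most $2JK$ forward cylinders with coefficients in $[-1,1]$. So (6) gives $|\mu_{s,j,k}(g^*)|\le CJ\Lambda\sqrt{\hat n_k}$. Use the first bound for the sum in $\Phi$ and the second for the maximum:
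$$\Phi(\hat g)\le\Phi(g^*)\le C\sqrt\ell\,\Xi.\tag{10}$$

**Step 2: replacing the fine cell by coarse weights.** Let $X=\mathbf 1_c(Z_0)D_{1:2J}$ and $\Delta_s=\widehat G_s-G_s^*$. Each $\Delta_s$ is a combination of at most $JK$ forward cylinders at $s$, with coefficients in $[-2,2]$. These coefficients depend on the data, but (6) and (8) hold for all cylinders at once.

Apply Lemma 5(b) with
$$q_J(Z_J)=\min\big\{1,\ \tau_c^{-1}\mathbb E[\mathbf 1_c(Z_0)D_{1:J}\mid Z_J]\big\}.$$
By Lemma 1(b), the truncation removes at most $b_c/\tau_c$. Propagating this bound for $J$ further steps gives
$$|\mathbb E[X-\tau_cH_{2J}\mid Z_{2J}]|\le\big((P^*)^Jb_c+\tau_c\omega\big)(Z_{2J}).$$
Apply (6) to the backward cylinder $X$, and (8) to $H_{2J}$. With $\mathcal N_c=\mathcal N(\{Z_0\in c\})$, we obtain
$$\big|\widehat\Sigma[(X-\tau_cH_{2J})\Delta_{2J}]\big|\le CJ\big(\Lambda\sqrt{\mathcal N_c}+\Omega_c+\tau_c\Xi+\tau_c\Omega\big).\tag{11}$$

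**Step 3: summing over the horizon.** Since $\Delta_{m'}=0$, the following identity holds on every path:
$$H_{2J}\Delta_{2J}=\sum_{s=2J}^{m'-1}\Big(U_s\Delta_{s+1}-H_s(\widehat R_s-R_s^*)\Big).\tag{12}$$
The recursion for $q_s$ gives $|\mathbb E[U_s\mid Z_{s+1}]|\le(\omega+P^*\omega)(Z_{s+1})$. By (8) and Lemma 5(b),
$$\sum_s\big|\widehat\Sigma[U_s\Delta_{s+1}]\big|\le CJ(\sqrt\ell\,\Xi+\ell\Omega).\tag{13}$$
For any $g$, we have $\widehat\Sigma[H_sR_s]=\sum_{j,k}a_{s,j}(k)\mu_{s,j,k}(g)$. For $j=J$, use $|a_{s,J}|\le1$ and the first part of $\Phi$. For $j<J$, use the second part together with
$$\sum_k|a_{s,j}(k)|\sqrt{\hat n_k}\le\sqrt n\,\Theta\,\|a_{s,j}\|.$$
Lemma 5(b) then gives
$$\sum_s\big|\widehat\Sigma[H_sR_s]\big|\le C\Theta\,\Phi(g).\tag{14}$$
We apply (14) to both $\hat g$ and $g^*$.

**Step 4: conclusion.** The variable $D_{1:2J}G_{2J}^*$ is a combination of at most $JK$ forward cylinders at stage $0$, with coefficients in $[-1,1]$. Its conditional mean given $Z_0$ is within $2^{-J}$ of $\theta_B(Z_0)$. By (2) and (6),
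$$\big|\widehat\Sigma[XG_{2J}^*]-N_i\theta_B(Z_i)\big|\le N_i(\delta+2^{-J})+CJ\Lambda\sqrt{\mathcal N_c}.$$
Combine this with (10)–(14). Clipping cannot increase the error, so whenever $N_i>0$,
$$|\hat\theta_B-\theta_B(Z_i)|\le\delta+2^{-J}+A_c/N_i,$$
where
$$A_c=CJ\big(\Lambda\sqrt{\mathcal N_c}+\Omega_c\big)+C\tau_c\big(\sqrt\ell\,\Xi\,(J+\Theta)+J\ell\Omega\big).$$
The same $A_c$ serves every band and every origin with $c_i=c$. Since $\sum_c\tau_c\le JK$ and $\sum_c\sqrt{\pi(c)}\le\sqrt M$,
$$\sum_c\mathbb EA_c\le CJ^3\sqrt{Mn}+CJ^{9/2}\sqrt{\ell n}\le CJ^5nr.$$
By Lemma 2, the maximal error exceeds $\delta+2^{-J}+\eta$ with probability at most $n^{-1}+CJ^5r/\eta$, for $\eta\le1$. Since $n^{-1}\le Cr$, taking $\eta=CJ^5r/\gamma$ proves the theorem. ∎

### A.5 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The coverage bound follows from $\hat\theta_{\widehat B}\ge1-\alpha$. Now round any band with coverage at least $1-\alpha+e$ outward to the grid. The rounded band is feasible in Algorithm 2, and its width has grown by at most $2T^{-2}$. ∎

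*Proposition 1.* Fix the residue of $t$ modulo $w$, and let $\lambda$ be the law of the first block. The origins in this class have block indices $i\in[n,2n+1]$.

The restart kernel $P'=(1-1/n)P+\lambda/n$ satisfies (2) and has a stationary version. In that version, consider the event that the last restart occurred exactly $i-1$ steps before the origin. These events are disjoint, and each has probability
$$n^{-1}(1-1/n)^{i-1}\ge1/(16n).$$
Given the $i$-th event, the last $i$ blocks have the law of the original $(Z_1,\dots,Z_i)$.

The laws of the next $m$ blocks under $P$ and $P'$ differ by at most $m/n\le Cr$ in total variation. Apply either theorem to $P'$. At tolerance $e+m/n$, the failure probabilities of the original chain sum to at most $16n\gamma$ over this class. Sum over the $w$ classes and replace $\gamma$ by $\gamma/16$. ∎

### A.6 Proof of Theorem 3

We use Le Cam's and Assouad's methods (Tsybakov, 2009, Chapter 2). Each term of $r$ has its own family, and we choose the family belonging to the larger term.

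**The horizon term ($S'=S$).** Let the residuals be independent, with density $2-a/S$ on $[0,\frac12]$ and $a/S$ on $(\frac12,1]$. Take $a\in\{1-\eta,1\}$, where $\eta=\frac15\sqrt{S/T}$. For $z\ge\frac12$, the score has distribution function
$$F_a(z)=\big(1-a(1-z)/S\big)^S.$$
Suppose $|F_a(z)-(1-\alpha)|\le\alpha/5$. Since $F_a(\frac12)\le e^{-2/5}<0.7$, we have $z>\frac12$. Bernoulli's inequality then gives $1-z\ge4\alpha/5$. Consequently,
$$F_{1-\eta}(z)-F_1(z)\ge\eta(1-z)\big(1-\tfrac1{2S}\big)^{S-1}\ge2\alpha\eta/5.$$
No threshold therefore has error below $\alpha\eta/5$ under both laws.

The Kullback–Leibler divergence between the two samples is at most $T\eta^2/S=1/25$. By Pinsker's inequality, every rule has error at least $\alpha\eta/5$ with probability at least $0.4$ under one of them.

**The conditioning term ($S'=1$).** Assign a sign $\sigma_c$ to each fine cell. For $x\in c$, let $d(x)$ be the sup-norm distance from $x$ to the boundary of $c$. With $\kappa_1=\min(L,\frac14)$, put
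$$b_\sigma(x)=\tfrac12+\kappa_1\sigma_c\,d(x)^\beta,\qquad p_\sigma(y\mid x)=1+b_\sigma(x)(1-2y).$$
We have $|b_\sigma(x)-b_\sigma(x')|\le2\kappa_1\|x-x'\|_\infty^\beta$, so Assumption 1 holds. The densities lie in $[\frac14,\frac74]$. A stationary version therefore exists, and under it every window has density at least $4^{-w}$.

The score has distribution function $z+b_\sigma(x)z(1-z)$. If this is within $\alpha/2$ of $1-\alpha$, then $z(1-z)\ge\alpha/16$. Let $c^\circ$ be the central cube of side $h/2$ in $c$, and let $\sigma'$ differ from $\sigma$ only at $c$. For $x\in c^\circ$, no threshold has error below $\kappa_2h^\beta$ under both laws, where $\kappa_2>0$ is a constant. The two probabilities of such a failure with $\mathcal E_t\in c^\circ$ thus sum to at least
$$\int_{\{\mathcal E_t\in c^\circ\}}\min(d\mathbb P_\sigma,d\mathbb P_{\sigma'})\ge16^{-w}(h/2)^w\int\min(d\widetilde{\mathbb P}_\sigma,d\widetilde{\mathbb P}_{\sigma'}).$$
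Here $\widetilde{\mathbb P}_\sigma$ is the law of the first $T-w$ residuals when the initial window is uniform.

Under this law each window has density at most $2^w$. Hence $\mathrm{KL}(\widetilde{\mathbb P}_\sigma\|\widetilde{\mathbb P}_{\sigma'})\le CTh^{w+2\beta}\le C$. The inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ bounds the last integral below by a constant. Sum over the $h^{-w}$ cells and average over $\sigma$. This completes (a).

**Bands.** In both families, the densities are nonincreasing and at most $2$. By concavity and the arithmetic–geometric mean inequality, the largest coverage among bands of width $z$ equals the distribution function of the score at $z$. That function is $2S$-Lipschitz.

If $\widehat B$ satisfies (3) with $e\le\alpha$, the threshold $|\widehat B|$ therefore has coverage error at most $e+4S/T^2$. We may assume $\kappa\le\alpha$. For $e=\kappa r/2$ and large $T$, this error is below $\kappa r$. Part (b) follows from (a). ∎

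### A.7 Proof of Proposition 2

Put $q=\lceil3/a\rceil$. Divide $[0,1]$ into $q+1$ equal intervals, numbered $0,\dots,q$ from the left. Cut the left half of interval $j$ into $S^j$ equal bins. Label the first and third quarters of each bin $(j,+)$ and $(j,-)$. At level $q$, exchange the two labels in each bin according to an unknown sign. Let $\pi_{j,\pm}$ be uniform on the set labeled $(j,\pm)$.

From label $(j,\pm)$, draw the next value from $\pi_{j,\pm}$ with probability $1-1/S$. Otherwise, draw it from $\pi_{j-1,\pm}$ if $j\ge1$, and from $\frac12(\pi_{q,+}+\pi_{q,-})$ if $j=0$. The uniform law on labels is stationary.

The distribution functions of $\pi_{j,+}$ and $\pi_{j,-}$ differ by at most $S^{-j}$. Those of the transitions from $(j,+)$ and $(j,-)$ therefore differ by at most $2S^{-j}$. Points with these two labels are at least $S^{-j}/(8(q+1))$ apart, and different levels are at least $1/(2(q+1))$ apart. Interpolating the transitions linearly across the gaps, and extending them constantly at the right end, gives the Lipschitz condition with $L=16(q+1)$.

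Consider a grid band that excludes exactly the label $(0,+)$ at every step. The number $N$ of level changes in $S$ steps is binomial with parameters $S$ and $1/S$. From $(q,+)$, the band has probability $\mathbb P(N<q)$. From $(q,-)$, it has probability at least $\mathbb P(N\le q)$. The gap is at least $\mathbb P(N=q)$, which tends to $e^{-1}/q!$.

Give the unknown signs a uniform prior. With probability at least $1/(q+1)-T^2/S^q\ge1/(q+1)-1/T$, the current level is $q$ and no bin at that level has been visited twice. On this event, flip the label of the final run at level $q$, together with the signs of the bins it visits. This operation preserves the joint law and the observed data, and it reverses the current label. Given this event, every estimator therefore errs by at least half the gap with probability at least one half. ∎
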